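# Which Models of Ordinal Peer-evaluation Permit Efficient Inference? A Dichotomy for Strictly Monotone Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In ordinal peer evaluation, students compare pairs of their classmates' answers, and stronger students tend to be more reliable graders. Shah, Bradley, Parekh, Wainwright and Ramchandran showed that this dependence rules out a concave likelihood. In this paper, we ask which models nevertheless permit efficient inference from data generated by the model itself, whatever the skills and the assignment of graders. We settle the question for continuous, strictly monotone models on a bounded range of skills. If the comparison probability is *quasi-concave* after some rescaling of the skill axis, then a linear-time algorithm finds skills that reproduce the comparison probabilities to any fixed mean squared accuracy, from a constant number of comparisons per student. For every other such model, no polynomial-time algorithm does so unless NP = RP, even on instances whose data determine the skills to high accuracy. In particular, the Refereed Bradley-Terry-Luce model, in which a grader's *ability* is linear in her skill, is hard. It becomes tractable if her *noise level* is linear in her skill instead.

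## 1 Introduction

A course with thousands of students cannot have every essay or design read by an expert. Peer evaluation hands this work to the class. Shah et al. [1] argued for collecting these evaluations as pairwise comparisons, and for letting the reliability of a comparison depend on the skill of the student who makes it. They proved that natural axioms for this dependence are incompatible with a concave likelihood. They also proposed the Refereed Bradley-Terry-Luce (RBTL) model, and asked how hard it is to optimize over models of this kind.

Their impossibility theorem treats all models alike, and so offers no help in choosing one. This paper considers that choice. Suppose that the model is correct and that any estimator may be used. *For which models can the skills be inferred in polynomial time, however the graders are assigned?* For continuous and strictly monotone models on a bounded range of skills, and assuming NP ≠ RP, we show that the answer is: exactly those whose level surfaces become planes when skill is measured on a suitable scale.

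Models with a separate reliability parameter for each grader have been used in peer grading [2], rank aggregation [3] and the evaluation of language models [4, 5]. The convergence theorems in [3, 5] are local: they require a starting point near the solution. For the model of [3] with bounded scores and reliabilities in a known positive range, our algorithm estimates the comparison probabilities from every starting point and on every assignment. It replaces the gradient by a residual-driven update, an idea we take from work on generalized linear models [6, 7, 8].

The closest precedent for our hardness result is due to Bodirsky, Jonsson and von Oertzen [9]. They showed that linear programming becomes NP-hard when a suitably non-convex relation is added, and we borrow their use of a gap in a definable set to encode one-in-three satisfiability. Their work, like [10], concerns exact feasibility and takes addition as given. Here the data are noisy, the solution is approximate, and no linear structure is given. The main task is to show that a model which cannot encode satisfiability has a linear structure of its own.

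We proceed as follows. Section 2 describes the setting and contrasts concavity with tractability. Section 3 presents the dichotomy and applies it to specific models. Section 4 concludes. Proofs are in the appendix.

## 2 Concavity vs. Tractability

### 2.1 Models

Each student $i\in[n]$ has a skill $w_i\in[0,1]$. Grader $i$ prefers the answer of $j$ to that of $\ell$ with probability $P(w_i,w_j,w_\ell)$. The function $P$ on $Q:=[0,1]^3$ is fixed and known, and satisfies $P(x,y,z)+P(x,z,y)=1$. We call $P$ a *strict model* if it is continuous and obeys the following strict forms of the first two axioms of [1].

**Axiom 1 (Better students grade better)** If $y>z$, then $P(x,y,z)$ is strictly increasing in $x$.

**Axiom 2 (Better answers win more often)** $P(x,y,z)$ is strictly increasing in $y$, and hence strictly decreasing in $z$.

The third axiom of [1], that the grader matters, follows. Note that $P(x,y,z)=\frac12$ exactly when $y=z$. The only local maximum of $P$ is at $(1,1,0)$, and the only local minimum is at $(1,0,1)$.

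A *scale* is an increasing homeomorphism $\varphi$ of $[0,1]$. Measuring skills by $\varphi(w_i)$ turns $P$ into the strict model
$$P^\varphi(x,y,z):=P(\varphi^{-1}(x),\varphi^{-1}(y),\varphi^{-1}(z)).$$

For bounded skills, the theorem of [1] assumes a random or a perfect grader. Strict models have neither, so we record that the obstruction persists.

**Proposition 1** *No strict model is log-concave in any scale.*

### 2.2 The Goal of Inference

An *assignment* is a list of $N$ triples $t=(i,j,\ell)$ of distinct students. For $u\in[0,1]^n$, write $u_t=(u_i,u_j,u_\ell)$. We observe independent outcomes $Y_t\in\{0,1\}$ with means $P(w_t)$, and measure a candidate $u$ by
$$\Delta(u,w):=\frac1N\sum_t\big(P(u_t)-P(w_t)\big)^2 .$$

We call $P$ *tractable* if, for every $\varepsilon>0$, there are a constant $L$ and a randomized polynomial-time estimator $\hat w\in[0,1]^n$ such that $\mathbb E\,\Delta(\hat w,w)\le\varepsilon$ for every $n$, every $w$ and every assignment with $N\ge Ln$.

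Only the running time is at issue. Least squares over a fine grid of $K^n$ candidates achieves this accuracy for every strict model, by Hoeffding's inequality and a union bound.

Whether a good fit reveals the skills depends on the instance. We call an assignment together with $w$ *$(\varepsilon,\delta)$-determined* if every $u$ with $\Delta(u,w)\le\varepsilon$ satisfies $\frac1n\|u-w\|^2\le\delta$.

### 2.3 Quasi-concavity

A function is *quasi-concave* if its superlevel sets are convex. For a strict model, exchanging $y$ and $z$ then shows that the sublevel sets, and hence the level sets, are convex too. Unlike log-concavity, this property is compatible with the axioms. However, sums of quasi-concave functions need not be quasi-concave, so it gives no direct way of maximizing the likelihood.

## 3 Inference in Ordinal Peer-evaluation

### 3.1 The Dichotomy

**Theorem 1** *Let $P$ be a strict model.*

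*(a) If $P$ is quasi-concave in some scale, then $P$ is tractable. The estimator uses $O(N)$ arithmetic operations, with a constant depending on $P$ and $\varepsilon$.*

*(b) Suppose that $P$ is quasi-concave in no scale and that NP ≠ RP. Then for every $\delta>0$ there are $\varepsilon>0$ and $C$ such that the following holds for every $L\ge1$. No randomized polynomial-time estimator achieves $\frac1n\|\hat w-w\|^2\le\frac15$ with probability at least $\frac23$ on all $(\varepsilon,\delta)$-determined instances in which*

- *no grader sees the same pair twice, and*
- *every student grades between $L$ and $CL$ times and is graded between $L$ and $CL$ times.*

For comparison, giving everybody the grade $\frac12$ has error at most $\frac14$. When $L$ is large, exhaustive search has error at most $\delta$ on these instances with high probability.

Taking $\delta=\frac15$ and applying Markov's inequality gives the classification.

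**Corollary 1** *If NP ≠ RP, a strict model is tractable if and only if it is quasi-concave in some scale.*

### 3.2 Refereed Bradley-Terry-Luce Models

Let $F:\mathbb R\to[0,1]$ be continuous and strictly increasing, with $F(s)+F(-s)=1$. Let the grading ability $g:[0,1]\to(0,\infty)$ be continuous and strictly increasing. Then
$$P(x,y,z)=F\big(g(x)(y-z)\big)\tag{1}$$
is a strict model.

**Corollary 2** *The model (1) is quasi-concave in some scale if and only if $1/g$ is affine. In particular, Theorem 1(b) applies to the RBTL model, in which $F$ is logistic and $g(x)=ax+b$, for all $a,b>0$.*

After an affine change of variable, this covers the RBTL model with $a>0$ on any compact interval of skills where grading ability is positive. Thus the hardness does not require malicious graders.

The skills in the hard instances are correlated with the assignment. The result therefore does not conflict with the favorable simulations of [1], where skills were drawn independently.

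### 3.3 The Linear-noise Model

The tractable case of (1) is
$$P=F(\theta),\qquad \theta(x,y,z)=\frac{y-z}{\beta-\alpha x},\qquad \beta>\alpha>0 .\tag{2}$$
Here a grader perceives the difference between two answers through noise whose magnitude falls linearly with her skill.

Our algorithms all have the following form. Choose maps $q:Q\to[0,1]$ and $h:Q\to\mathbb R^3$ with $\|h\|_1\le B$. Define $V(u)\in\mathbb R^n$ by adding up, over the triples $t=(i,j,\ell)$, the vectors $(Y_t-q(u_t))\,h(u_t)$ placed in coordinates $i,j,\ell$. Let $d_i$ be the number of triples containing $i$. From any $u^1\in[0,1]^n$, iterate
$$u_i^{s+1}=\operatorname{clip}_{[0,1]}\Big(u_i^s+\frac{V_i(u^s)}{B\sqrt T\,d_i}\Big),\tag{3}$$
leaving $u_i$ unchanged if $d_i=0$. The output $\hat w$ is chosen uniformly from $u^1,\dots,u^T$.

For the model (2), take
$$q=P,\qquad h=(\alpha\theta,\,1,\,-1),\qquad B=2+\frac{\alpha}{\beta-\alpha}.\tag{4}$$
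When $F$ is logistic, the gradient of the log-likelihood of one comparison is $g\cdot(Y_t-q)\,h$. So (4) is the likelihood gradient with the weight of the grader removed. This change yields a global guarantee, even when the model is only approximately correct.

**Theorem 2** *Let $P$ be the model (2), where $F$ has a continuous positive derivative. Take any assignment with $N\ge n$, and independent outcomes $Y_t\in\{0,1\}$ with arbitrary means $p_t$. If $T\ge(N/n)^2$, then from any starting point the output of (3)–(4) satisfies*
$$\mathbb E\,\frac1N\sum_t\big(P(\hat w_t)-p_t\big)^2\le C\min_{w\in[0,1]^n}\frac1N\sum_t\big(P(w_t)-p_t\big)^2+C\,\frac nN\log\frac{2N}n ,$$
*where $C$ depends only on $F,\alpha,\beta$.*

The heterogeneous Thurstone model of [3] gives each grader a free ability $\gamma_k$. Regard each grader as an extra student who is never graded, and set $\beta=1/\gamma_-$ and $\alpha=1/\gamma_--1/\gamma_+$. Theorem 2 then gives the following.

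**Corollary 3** *Let $F$ be as in Theorem 2. Suppose that grader $k$ prefers item $j$ to item $\ell$ with probability $F(\gamma_k(s_j-s_\ell))$, where all scores lie in $[0,1]$ and all abilities lie in a known interval $[\gamma_-,\gamma_+]$ with $0<\gamma_-<\gamma_+$. Let $n\le N$ be the number of graders plus items. On every assignment and from every starting point, (3)–(4) with $T\ge(N/n)^2$ estimates the $N$ comparison probabilities with expected mean squared error $O(\frac nN\log\frac{2N}n)$.*

The RBTL model is a submodel of this one, with $\gamma_i=aw_i+b$. Its comparison probabilities can therefore be estimated efficiently. The hard part is finding one number per student that explains both her answer and her grading.

## 4 Conclusions

Although no strict model has a concave log-likelihood, some permit efficient inference on every assignment. Unless NP = RP, these are exactly the models that are quasi-concave in some scale. Within the family (1), this is a computational reason to make noise, rather than ability, linear in skill. We have not compared the two choices on classroom data, and the constants in Theorem 1 are not explicit. The classification also leaves out models that are only weakly monotone, such as those with a completely random grader.

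## Appendix

### A.1 Proof of Theorem 1(a)

We work in a scale in which $P$ is quasi-concave. There are four steps:

- Step 1: For every $u\in Q$ there is $h_0$ such that $\langle h_0,v-u\rangle$ has the same strict sign as $P(v)-P(u)$ whenever $P(v)\ne P(u)$.
- Step 2: For every $\varepsilon>0$ there are rational-valued maps $q,h$, constant on the cells of a $K\times K\times K$ grid, such that for all $u,v\in Q$,
$$(P(v)-q(u))\,\langle h(u),v-u\rangle\ge (P(v)-P(u))^2-2\varepsilon .\tag{5}$$
- Step 3: For any $q,h$ as in Section 3.3, any outcomes and any $w\in[0,1]^n$, the iteration (3) satisfies
$$\frac1T\sum_{s=1}^T\langle V(u^s),w-u^s\rangle\le\frac{3BN}{\sqrt T}.\tag{6}$$
- Step 4: With the maps of Step 2, the iteration gives the required estimator.

**Proof of Step 1:** For $u=(1,1,0)$ take $h_0=(1,1,-1)$, and for $u=(1,0,1)$ take $h_0=(-1,1,-1)$.

Any other $u$ is neither a local maximum nor a local minimum. It thus lies in the closures of both $A_+=\{P>P(u)\}$ and $A_-=\{P<P(u)\}$. These sets are disjoint, convex and open in $Q$. Hence some non-constant affine function $H$ is nonnegative on $A_+$ and nonpositive on $A_-$, and $H(u)=0$.

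Since $A_-$ has interior points, it contains a point $v'$ with $H(v')<0$. If $H$ vanished at some $v\in A_+$, a small move from $v$ towards $v'$ would give a point of $A_+$ with $H<0$. So $H>0$ on $A_+$, and likewise $H<0$ on $A_-$. Take $h_0=\nabla H$.

**Proof of Step 2:** Consider the continuous function
$$G(u,q,h)=\min_{v\in Q}\big[(P(v)-q)\langle h,v-u\rangle-(P(v)-P(u))^2\big].$$
Fix $u$. By Step 1, the product $(P(v)-P(u))\langle h_0,v-u\rangle$ is nonnegative. It is bounded away from zero on the compact set where $(P(v)-P(u))^2\ge\varepsilon$. Therefore $G(u,P(u),ch_0)\ge-\varepsilon$ for large $c$.

By continuity, there are rational $q\in[0,1]$ and $h$ with $G(\cdot,q,h)>-2\varepsilon$ on a neighborhood of $u$. These neighborhoods cover $Q$. By the Lebesgue number lemma, every cell of a sufficiently fine grid lies in one of them, and we give the cell the corresponding pair $(q,h)$.

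**Proof of Step 3:** Put $\eta=1/(B\sqrt T)$ and $W_s=\sum_i d_i(u_i^s-w_i)^2$. Since $\sum_i d_i=3N$, we have $W_1\le3N$. Clipping does not increase the distance to $w_i$, and $|V_i|\le Bd_i$. Hence
$$W_{s+1}\le W_s-2\eta\langle V(u^s),w-u^s\rangle+3\eta^2B^2N .$$
Summing over $s$ gives (6).

**Proof of Step 4:** Let $B$ be an integer bound on $\|h\|_1$. Put $\xi_t=Y_t-P(w_t)$ and $Z(u)=-\sum_t\xi_t\langle h(u_t),w_t-u_t\rangle$. By (5),
$$\langle V(u),w-u\rangle\ge N\big(\Delta(u,w)-2\varepsilon\big)-Z(u).\tag{7}$$

The function $Z$ is affine on each of the $K^n$ cells of $[0,1]^n$. Evaluating each affine piece at the vertices of its cell bounds $\sup Z$ by the maximum of $(2K)^n$ sums $\sum_t c_t\xi_t$, with deterministic coefficients $|c_t|\le B$. Hoeffding's lemma gives
$$\mathbb E\sup_u Z(u)\le B\sqrt{Nn\log(2K)/2}.$$
Combining this with (6) and (7),
$$\mathbb E\,\Delta(\hat w,w)\le2\varepsilon+\frac{3B}{\sqrt T}+B\sqrt{\frac{n\log(2K)}{2N}} .$$
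This is at most $4\varepsilon$ once $T$ and $N/n$ exceed constants depending on $P$ and $\varepsilon$.

To return to the original scale, apply a rational step function approximating $\varphi^{-1}$. By uniform continuity, it can be chosen to change $\Delta$ by at most $\varepsilon$. With $T$ a fixed power of 4, the algorithm uses two finite tables and $O(N)$ operations on rationals of $O(\log N)$ bits. Since $\varepsilon$ was arbitrary, $P$ is tractable. ■

### A.2 Proof of Theorem 1(b)

A *gadget* is a finite system of equations $P(v_a,v_b,v_c)=p$. The variables range over $[0,1]$ and may repeat, and each right-hand side is a real constant. A set is *definable* if it is the projection of the solution set of a gadget onto some of its variables, which we call visible. A function is definable if its graph is.

Definable sets are compact, so definable functions are continuous. Definability is preserved by conjunction and existential quantification, and hence by composition and inversion of functions.

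There are seven steps. The first five hold for every strict model.

- Step 1: Equality, all points and all closed subintervals of $[0,1]$ are definable.
- Step 2: For all $a,b\in[0,1]$ there is a definable map $\psi_{a,b}$ on $[0,1]$ with $\psi_{a,b}(0)=a$ and $\psi_{a,b}(1)=b$, which is strictly monotone if $a\ne b$.
- Step 3: There is a definable $M:[0,1]^2\to[0,1]$, strictly increasing in each variable, with $M(0,0)=0$, $M(1,1)=1$ and $M(0,1)=M(1,0)=:\mu$.
- Step 4: If every definable subset of $[0,1]$ is convex, then $P$ is quasi-concave in some scale.
- Step 5: Otherwise, $\{0,1\}$ and all Boolean clauses with four literals are definable.
- Step 6: Given Step 5, a pair of formulas of which exactly one is satisfiable can be turned into a determined instance whose skills reveal which one it is.
- Step 7: An estimator as in Theorem 1(b) then puts SAT in RP.

**Proof of Step 1:** The equation $P(x,y,z)=\frac12$ defines $y=z$. The equation $P(x,y,z)=P(1,1,0)$ defines the constants $0$ and $1$. Then $P(1,y,0)=P(1,a,0)$ defines $y=a$.

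As $z$ runs from $0$ to $y$, the value $P(1,y,z)$ falls from its maximum $P(1,y,0)$ to $\frac12$. So $P(1,y,z)=P(1,a,0)$ has a solution $z$ exactly when $y\ge a$. In the same way, $P(1,y,z)=P(1,1,b)$ has a solution $y$ exactly when $z\le b$.

**Proof of Step 2:** For $a=b$ use the constant map. Now fix $a<b$ and let $J=[\frac12,e]$. We claim that, for all $e>\frac12$ close enough to $\frac12$, there are both an increasing and a decreasing definable bijection from $[a,b]$ to $J$. Applying the claim to $[a,b]$ and to $[0,1]$ with a common $e$, and composing, gives $\psi_{a,b}$ and $\psi_{b,a}$.

Consider $P(a,\frac12,c)-P(b,e,c)$ as a function of $c$. It is negative at $c=e$. At $c=1$ it is positive for $e$ near $\frac12$, because $P(x,\frac12,1)$ is strictly decreasing in $x$. Thus some $c\in(e,1)$ satisfies
$$P(a,\tfrac12,c)=P(b,e,c)=:p .$$
On $[a,b]\times J$, the function $P(x,y,c)$ is strictly decreasing in $x$ and strictly increasing in $y$. Consequently,
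$$P(x,\tfrac12,c)\le p\le P(x,e,c)\qquad\text{and}\qquad P(b,y,c)\le p\le P(a,y,c).$$
So on this rectangle the equation $P(x,y,c)=p$ is the graph of an increasing bijection. It is definable by Step 1.

Similarly, $P(a,e,c)-P(b,\frac12,c)$ is positive at $c=\frac12$, and negative at $c=0$ for $e$ near $\frac12$. Take a zero $c\in(0,\frac12)$. Now $P(x,y,c)$ is strictly increasing in both variables on $[a,b]\times J$, and its level curve through $(a,e)$ and $(b,\frac12)$ is the graph of a decreasing bijection.

**Proof of Step 3:** Let $p=P(1,\frac12,0)$. For $(x,z)$ in a small rectangle $[1-\rho,1]\times[0,\rho]$, we have $P(x,z,z)<p<P(x,1,z)$. So $P(x,y,z)=p$ has a unique solution $y=f(x,z)$, and it exceeds $z$. The function $f$ is definable, strictly decreasing in $x$ and strictly increasing in $z$, with $f(1,0)=\frac12$.

By continuity, there are $x_1<1$ and $z_1>0$ in this range with $f(x_1,0)=f(1,z_1)$. Put $y_1=f(x_1,z_1)$ and
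$$M(s,t)=\psi_{1/2,\,y_1}^{-1}\Big(f\big(\psi_{1,x_1}(s),\ \psi_{0,z_1}(t)\big)\Big).$$
This function has the stated properties.

**Proof of Step 4:** The hypothesis gives a *corner principle*: an identity between definable functions on $[0,1]^k$ holds everywhere if it holds on $\{0,1\}^k$. Indeed, the set where it holds is definable. Its sections parallel to the axes are definable by Step 1, and are therefore convex. We can thus fill in the cube one coordinate at a time.

The principle first gives $M(s,s)=s$ and $M(s,t)=M(t,s)$. It then gives
$$M\big(M(a,b),M(c,d)\big)=M\big(M(a,c),M(b,d)\big).\tag{8}$$
To check (8) at a corner, note that both sides equal $0$, $M(0,\mu)$, $\mu$, $M(\mu,1)$ or $1$ when the corner has respectively zero, one, two, three or four coordinates equal to 1.

Aczél's theorem [11] states that a continuous, symmetric operation on a compact interval, which is strictly increasing in each variable and satisfies $M(s,s)=s$ and (8), has the form
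$$M(s,t)=\varphi^{-1}\Big(\frac{\varphi(s)+\varphi(t)}2\Big)\tag{9}$$
with $\varphi$ continuous and strictly increasing. An affine normalization makes $\varphi$ a scale.

Let $\nu$ be the fixed point of $\psi_{1,0}$. For any $a,b$, the identity
$$M\big(\psi_{a,b}(s),\ \psi_{a,b}(\psi_{1,0}(s))\big)=M(a,b)$$
holds at $s=0$ and $s=1$, and hence at $s=\nu$. This shows that $\psi_{a,b}(\nu)=M(a,b)$.

Now let $u,v\in Q$ satisfy $P(u)=P(v)=p$. The identity
$$P\big(\psi_{u_1,v_1}(s),\ \psi_{u_2,v_2}(s),\ \psi_{u_3,v_3}(s)\big)=p$$
also holds at $s=0$ and $s=1$, and hence at $s=\nu$. So every level set of $P$ is closed under applying $M$ coordinatewise. By (9), the level sets of $P^\varphi$ are closed under midpoints. Being closed sets, they are convex.

Finally, suppose that $P^\varphi$ were smaller at some point of a segment than at both ends. By the intermediate value theorem, it would take a common larger value on either side of that point, contradicting the convexity of the level sets. Thus $P^\varphi$ is quasi-concave.

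**Proof of Step 5:** Let $S\subseteq[0,1]$ be definable and not convex. Since $S$ is compact, it contains points $a<b$ with $(a,b)\cap S=\emptyset$. The condition $\psi_{a,b}(s)\in S$ defines $s\in\{0,1\}$.

On Boolean variables, $\psi_{1,0}$ is negation. The equation $M(s,t)=\psi_{\mu,0}(r)$ says that exactly one of $r,s,t$ equals 1. Call this relation $E(r,s,t)$. It expresses clauses in the standard way [12]:
$$\ell_1\vee\ell_2\vee\ell_3\iff\exists\,a,b,c,d:\ E(\neg\ell_1,a,b)\wedge E(\ell_2,b,c)\wedge E(\neg\ell_3,c,d).$$
A clause with four literals is $\exists\,e:(\ell_1\vee\ell_2\vee e)\wedge(\neg e\vee\ell_3\vee\ell_4)$.

**Proof of Step 6:** We use two known facts.

- (PCP theorem, in the form of [13].) There are $\gamma>0$ and a polynomial-time map from CNF formulas to 3CNF formulas, with three distinct variables per clause and five occurrences per variable, that preserves satisfiability. If the input is unsatisfiable, every truth assignment violates at least a fraction $\gamma$ of the output clauses.
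- (Expanders; see [14].) There are $d$ and $\chi>0$ such that, for every $k$, one can construct in polynomial time a $d$-regular multigraph on $k$ vertices in which at least $\chi|S|$ edges leave each set $S$ with $|S|\le k/2$.

We first normalize the gadgets. Replace each occurrence of a variable $a$ by a new variable $a'$. Tie it to $a$ using another new variable $a''$ and the equations
$$P(a,a',a'')=P(a',a'',a)=P(a'',a,a')=\tfrac12 .$$
Discard unused variables. Now every equation has three distinct variables, no grader sees a pair twice, and every variable both grades and is graded.

*Construction.* Assume $\delta\le1$. Apply the PCP map to the two formulas. By taking disjoint copies, we obtain formulas $\Phi_0,\Phi_1$ on disjoint variables with the same number $m$ of clauses. Build the following system, with separate auxiliary variables for each gadget.

1. Each clause of $\Phi_c$, for $c\in\{0,1\}$, gets a new *selector* variable $s$. A gadget requires that $s$ and the variables of the clause be Boolean, and that the clause hold if $s=c$.
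2. As in [15], place an expander on the $2m$ selectors. Each edge that is not a loop gets a gadget defining $\{(0,0),(1,1)\}$.
3. Each selector $s$ gets $R\ge2$ *followers* $f_1,\dots,f_R$, and the gadget consisting of the equations $P(f_{r+1},s,f_r)=\frac12$, with indices modulo $R$.

Let the system have $n_0$ variables and $N_0$ equations. For a constant $A$ depending only on $P$, at most $Am$ variables are not followers, and $N_0\le(A+2R)m$. Choose $R$ with $A/(2R)\le\delta/6$. Every variable occurs in at most $D$ equations, where $D$ depends only on $P$ and $\delta$.

Suppose that $\Phi_c$ is the satisfiable formula. Then the system has a solution $w^0$ in which all selectors and followers equal $c$. For $u\in[0,1]^{n_0}$, let $\Delta_0(u)$ be the mean squared residual of the equations. We claim that there is $\varepsilon_1>0$, depending only on $P$ and $\delta$, such that
$$\frac1{n_0}\|u-w^0\|^2\le\frac\delta2+\frac{\Delta_0(u)}{\varepsilon_1}\qquad\text{for all }u.\tag{10}$$

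*Proof of (10).* The left side is at most 1, so we may assume $\Delta_0(u)\le\varepsilon_1$. Fix $\rho\in(0,\frac12)$ with $4\rho^2\le\delta/6$. Call a gadget *good* if its squared residuals sum to less than $\eta$. There are finitely many types of gadget, so by compactness we can choose $\eta>0$ with two properties:

- In a good clause or edge gadget, the visible variables are coordinatewise within $\rho$ of a point of the defined set.
- In a good follower gadget, all followers are within $\rho$ of their selector.

At most $\zeta m$ gadgets are bad, where $\zeta=\varepsilon_1(A+2R)/\eta$. Choose $\varepsilon_1$ so that $\zeta':=\zeta+\zeta/\chi<\min(\gamma,\delta/3)$.

Round all variables to $\{0,1\}$, and let $S$ be the set of selectors rounded to $1-c$. Every edge leaving $S$ has a bad gadget, so $\min(|S|,2m-|S|)\le\zeta m/\chi$.

Suppose that $2m-|S|\le\zeta m/\chi$. Then all but $\zeta'm$ clauses of $\Phi_{1-c}$ have a good gadget and a selector in $S$, so the rounding satisfies them. This contradicts $\zeta'<\gamma$. Hence $|S|\le\zeta m/\chi$.

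It follows that all but $\zeta'm$ selectors lie outside $S$ and have good clause and follower gadgets. Their followers are within $2\rho$ of $c$. Since $n_0\ge2mR$,
$$\frac1{n_0}\|u-w^0\|^2\le4\rho^2+\frac{\zeta'}2+\frac A{2R}\le\frac\delta2 .$$
This proves (10).

*The assignment.* Let $K=\lceil\sqrt L\,\rceil$. Replace each variable by $K$ students, and each equation by all $K^3$ corresponding triples. Let $w$ give each student the value of her variable in $w^0$. No grader sees a pair twice. Every student grades, and is graded, between $K^2\ge L$ and $DK^2\le4DL$ times.

Given any $u\in[0,1]^n$, select one student for each variable, independently and uniformly, and average (10) over the selection. The result is
$$\frac1n\|u-w\|^2\le\frac\delta2+\frac{\Delta(u,w)}{\varepsilon_1}.$$
So the instance is $(\varepsilon,\delta)$-determined with $\varepsilon=\delta\varepsilon_1/2$, which does not depend on $L$.

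Followers make up at least $\frac56$ of the students. If $\frac1n\|\hat w-w\|^2\le\frac15$, their mean squared error is at most $\frac6{25}<\frac14$. Rounding their average estimated skill therefore gives $c$.

**Proof of Step 7:** Under the hypothesis of Theorem 1(b), Step 4 shows that Step 5 applies, and hence so does Step 6.

In that instance, the mean of each outcome is the right-hand side of its equation. It is one of finitely many reals $p_1,\dots,p_r$ that depend only on $P$. The data can thus be simulated without knowing $c$ or $w$.

Let $N_*$ be an upper bound on $N$. Replacing each $p_k$ by a dyadic rational within $1/(20N_*)$ changes the law of the data by at most $\frac1{20}$ in total variation. Given such approximations, the assumed estimator identifies the satisfiable formula with probability greater than $0.6$. A majority vote over independent simulations makes the error exponentially small.

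We finish with the self-reduction of [16]. Given a satisfiable formula, fix its variables one at a time, applying the procedure to the two restrictions and stopping the estimator at its polynomial time bound. If both restrictions are satisfiable, either answer will do. This finds a satisfying assignment with probability at least $\frac12$, and one polynomial $N_*$ serves for all the calls.

The $p_k$ need not be computable. We try all $O(N_*^r)$ dyadic vectors of the required precision, and accept only if some run produces a satisfying assignment. An unsatisfiable formula is never accepted. Hence SAT is in RP, contradicting NP ≠ RP. ■

### A.3 Proof of Corollary 2

Put $\sigma=1/g$. If $\sigma$ is affine, the sets $\{y-z\ge\theta\sigma(x)\}$ are convex, so $P$ is quasi-concave.

Conversely, let $P^\varphi$ be quasi-concave, and define $M$ by (9). Each level set $\{y-z=\theta\sigma(x)\}$ is closed under $M$. Thus for every real $\theta$,
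$$M\big(z+\theta\sigma(x),\ z'+\theta\sigma(x')\big)=M(z,z')+\theta\,\sigma(M(x,x'))\tag{11}$$
whenever all arguments lie in $[0,1]$.

Take $\theta>0$ small. Setting $z=z'=0$ gives $M(\theta\sigma(x),\theta\sigma(x'))=\theta\sigma(M(x,x'))$. Setting $z=\theta\sigma(x')$ and $z'=\theta\sigma(x)$ then gives
$$\sigma(x)+\sigma(x')=2\,\sigma(M(x,x'))\qquad\text{for all }x,x'.\tag{12}$$

Next set $x=0$, $x'=1$ and $z=z'$ in (11). By (12), $M$ agrees with the arithmetic mean at the pair $(z+\theta\sigma(0),\,z+\theta\sigma(1))$. Since $\sigma(0)\ne\sigma(1)$, every pair of numbers sufficiently close to a given point of $(0,1)$ has this form. So (12) is locally Jensen's equation. The continuous function $\sigma$ is therefore locally affine on $(0,1)$, and hence affine.

For the RBTL model, $1/(ax+b)$ is not affine. ■

### A.4 Proof of Theorem 2

Below, $C$ denotes constants depending only on $F,\alpha,\beta$. Let $w$ attain the minimum in the statement. Since $u_j-u_\ell=\theta(u_t)(\beta-\alpha u_i)$,
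$$H_t(u):=\langle h(u_t),w_t-u_t\rangle=(\beta-\alpha w_i)\big(\theta(w_t)-\theta(u_t)\big).$$
We have $|\theta|\le1/(\beta-\alpha)$, so $\|h\|_1\le B$. Let $\lambda>0$ be the minimum of $F'$ on this range, and put $\kappa=\lambda/\beta$. The mean value theorem gives
$$\big(P(w_t)-P(u_t)\big)H_t\ge\kappa H_t^2,\qquad |P(w_t)-P(u_t)|\le C|H_t|.\tag{13}$$

Write $\xi_t=Y_t-p_t$ and $e_t=p_t-P(w_t)$. Using (13) and $e_tH_t\ge-\frac\kappa4H_t^2-\frac1\kappa e_t^2$, we obtain
$$\langle V(u),w-u\rangle\ge\frac\kappa4\sum_tH_t(u)^2-\frac1\kappa\sum_te_t^2-X(u),\tag{14}$$
where
$$X(u)=-\sum_t\xi_tH_t(u)-\frac\kappa2\sum_tH_t(u)^2 .$$

For fixed $u$, Hoeffding's lemma gives $\mathbb E\,e^{4\kappa X(u)}\le1$. Let $K=\lceil N/n\rceil$. The maximum of $X$ over the grid $\{0,\frac1K,\dots,1\}^n$ then has expectation at most $n\log(K+1)/(4\kappa)$. Each summand of $X$ is $C$-Lipschitz in $u_t$, so rounding $u$ to the grid changes $X$ by at most $CN/K\le Cn$. Hence
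$$\mathbb E\sup_uX(u)\le Cn\log\frac{2N}n .$$

Now average (14) over the iterates, and apply (6) with $N/\sqrt T\le n$. This gives
$$\mathbb E\sum_tH_t(\hat w)^2\le C\sum_te_t^2+Cn\log\frac{2N}n .$$
By (13), $(P(\hat w_t)-p_t)^2\le CH_t(\hat w)^2+2e_t^2$, and the theorem follows. ■

### A.5 Proof of Proposition 1

Since $P^\varphi$ is again strict, it suffices to treat $P$. Suppose that $P$ is log-concave. Put $r_0=\log\frac12$ and $r_1=\log P(0,1,0)$. For $x\in[0,1]$ and $r\in[r_0,r_1]$, let $y(x,r)$ be the unique solution of $\log P(x,y,0)=r$.

The function $y(x,r)$ is continuous. It is jointly convex, because $\log P$ is concave and increasing in its second argument. It is affine in $x$, because the level sets of $P$ are convex. Write $y(x,r)=A(r)+(x-\frac12)D(r)$.

Convexity along the two diagonals of $[0,1]\times[r-\rho,r+\rho]$ gives
$$|D(r+\rho)-D(r-\rho)|\le2\big[A(r-\rho)-2A(r)+A(r+\rho)\big].$$
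Take $\rho=(r_1-r_0)/(2k)$ and sum over all interior points of the partition of $[r_0,r_1]$ with this spacing. The terms at odd-numbered points already bound $|D(r_1)-D(r_0)|$, and the right side telescopes. So
$$|D(r_1)-D(r_0)|\le2\big[A(r_1)-A(r_1-\rho)-A(r_0+\rho)+A(r_0)\big].$$
Letting $k\to\infty$ gives $D(r_1)=D(r_0)$. But $y(x,r_0)=0$ for all $x$, so $D(r_0)=0$, whereas Axiom 1 gives $y(1,r_1)<y(0,r_1)$, so $D(r_1)<0$. This is a contradiction. ■
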